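# Forgetting Exponentially Accelerates the Local Convergence of Online Nonnegative Matrix Factorization on Exactly Factorizable Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Online nonnegative matrix factorization (NMF) refits its basis to past samples, using the coefficients they received on arrival. The OR-NMF algorithm of Guan *et al.* uses all past samples, while its variant MOR-NMF keeps only the last $l$ to save storage. We ask what the discarded samples are worth. We consider noiseless mixtures of a locally identifiable basis, with weights comparable to a Dirichlet law of parameter $\alpha$. Subproblems are solved exactly, $l$ is a sufficiently large constant, and the initial basis is close to the true one. If the initial error lies mostly in the span of the data, then with high probability the error of OR-NMF after $t$ samples is $\Theta((\log t)^{-1/\alpha})$. From the same start, the error of MOR-NMF is $O((l/t)^{1/\alpha})$ in probability, outside an event of small probability. Accuracy $\varepsilon$ thus takes $\exp(\Theta(\varepsilon^{-\alpha}))$ samples with full memory and $O(l\varepsilon^{-\alpha})$ samples with a buffer. A suitable initial basis can be selected from a constant number of samples, and no lower bound on the surrogate Hessians is assumed.**

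***Index Terms*— Buffering, convergence rate, nonnegative matrix factorization (NMF), online NMF, stochastic approximation.**

## I. Introduction

Nonnegative matrix factorization (NMF) [1] represents data as additive combinations of a few nonnegative parts. Its online form [2] encodes each sample once, against the current basis, and then refits the basis to the accumulated pairs of samples and coefficients.

Guan *et al.* [3] gave two algorithms of this kind. OR-NMF retains every pair, and MOR-NMF retains a buffer of the $l$ latest ones. They present the buffer as a concession to limited storage, and they attribute its weaker results on a sparse dataset to lost information. Their $O(1/\sqrt k)$ rate concerns the inner solver for one refit. It does not say how fast the basis improves as samples arrive. Later analyses of online NMF [4]–[6] concern stationarity rather than recovery of the parts.

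In this paper, we compare the two algorithms on data that have an exact factorization, and we find that locally the buffer is exponentially faster. Informally, a basis at distance $d$ from the truth spans a cone that misses a layer of the data of width about $d$. Only a fraction $d^\alpha$ of the samples falls in that layer. The other samples are fitted perfectly, and their stored coefficients hold the basis in its wrong position. A refit to $n$ pairs therefore reduces the error by about $d^{1+\alpha}/n$. Summing $1/n$ over time gives $\log t$ for OR-NMF and $t/l$ for MOR-NMF.

Three difficulties separate this picture from a proof. The nonnegativity constraints are active at the true basis. The iterates can leave the span of the data, which creates a second, faster time scale. Finally, a buffer of fixed length is nearly singular infinitely often, so the uniform Hessian bound assumed in [2], [3] is unavailable. We overcome these difficulties and obtain two-sided bounds for both algorithms. To our knowledge, these are the first sharp recovery rates for either one.

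## II. Online NMF on Exactly Factorizable Data

### A. Algorithms and Data Model

Let $m\ge r\ge2$. As in [3], let $\mathbf C$ be the set of nonnegative $m\times r$ matrices whose columns sum to one. We write $|\cdot|$ for the Euclidean or Frobenius norm. The expected cost is $f(W)=\frac12E\min_{h\ge0}|v-Wh|^2$.

Fix $W^0\in\mathbf C$ and an integer $l$, and put $W^t=W^0$ for $t<l$. Both algorithms compute

$$h_t\in\arg\min_{h\ge0}|v_t-W^{t-1}h|\qquad(t\ge1),$$

$$W^t\in\arg\min_{W\in\mathbf C}g_t(W),\qquad g_t(W)=\sum_{s\in I_t}|v_s-Wh_s|^2\qquad(t\ge l).\tag{1}$$

OR-NMF uses $I_t=\{1,\dots,t\}$, and MOR-NMF uses $I_t=\{t-l+1,\dots,t\}$. Ties may be broken by any measurable rule that depends on the past. As in the convergence analysis of [3], we take the minimizations to be exact. OR-NMF is then also the algorithm of [2] with constraint set $\mathbf C$ and no sparsity penalty. Section III-B discusses the delay of the first refit until time $l$.

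The samples are $v_t=W^*y_t$, under the following assumptions.

**(A1)** The matrix $W^*\in\mathbf C$ has rank $r$, and the support of no column is contained in the support of another.

**(A2)** The $y_t$ are i.i.d. on the probability simplex. Their density with respect to $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, where $\alpha>0$, lies between two positive constants.

The support condition is necessary for identifiability [7]. Indeed, if the support of $w_i^*$ lies in that of $w_j^*$, replacing $w_j^*$ by $(w_j^*-sw_i^*)/(1-s)$ gives another exact factorization for all small $s>0$. Lemma 2 shows that the condition also makes $W^*$ an isolated zero of $f$. The case $\alpha=1$ includes uniform mixing.

Let $M=E[yy^T]\succ0$. We use the inner product $\langle X,X'\rangle=\operatorname{tr}(XMX'^T)$ and its norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projector onto the column space of $W^*$, and let $Q=I-\Pi$. Put

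$$d(W)=\|W-W^*\|,\qquad d_t=d(W^t).$$

The letters $c,C$ denote positive constants that may change from line to line. They depend on $W^*$ and the law of $y$, but not on $l$, $t$ or $W^0$.

### B. Main Results

Assume (A1) and (A2). There are constants $l_0$ and $\rho_0,c_0>0$ such that the following theorems hold whenever $l\ge l_0$ and $0<d_0\le\rho_0$. The lower bounds also require

$$\|QW^0\|\le c_0d_0.\tag{2}$$

Condition (2) holds, for example, when the columns of $W^0$ are samples or averages of samples.

***Theorem 1 (full memory):*** With probability at least $1-C\exp(-cl^{1/3})$, OR-NMF satisfies, for all $t\ge l$,

$$d_t\le C\big(d_0^{-\alpha}+\log(t/l)\big)^{-1/\alpha}.$$

If (2) holds, then on the same event, for all $t\ge l$,

$$d_t\ge c\big(d_0^{-\alpha}+\log(t/l)\big)^{-1/\alpha},$$

and $f(W^t)=\Theta\big((\log t)^{-1-2/\alpha}\big)$ as $t\to\infty$.

***Theorem 2 (fixed buffer):*** For MOR-NMF there is an event $\mathcal E$ of probability at least $1-Cd_0-C\exp(-cl)$ such that, for all $t\ge l$,

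$$E\Big[1_{\mathcal E}\sup_{s\ge t}d_s\Big]\le C\big(d_0^{-\alpha}+t/l\big)^{-1/\alpha}.$$

In particular, $W^t\to W^*$ almost surely on $\mathcal E$. If (2) holds, then for all $t\ge l$ and $x>0$,

$$P\Big(d_t\le x\big(d_0^{-\alpha}+t/l\big)^{-1/\alpha}\Big)\le C\big(x^\alpha+d_0+t\exp(-cl)\big).$$

The last inequality shows that the dependence on $l$ is sharp up to times exponential in $l$.

### C. One Sample and One Refit

The proofs use a small constant $\eta$ and then a small radius $\rho\le\min(\eta,\eta^{1/\alpha})$. The constants $l_0$ and $\rho_0$ are chosen last. Constants in deterministic estimates do not depend on $\eta$ or $\rho$, although those in probability bounds may.

Let $u_j$ be the $j$th unit vector. Under a Dirichlet law, $y_i$ is beta distributed and independent of the normalized remaining coordinates. Hence (A2) gives

$$P(\min_iy_i\le x)\le Cx^\alpha,\qquad P(y_i\le x,\ |y-u_j|\le a)\ge c_ax^\alpha.\tag{3}$$

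The first bound holds for all $x\ge0$. The second holds for $i\ne j$, $0<a\le1$ and $0\le x\le a/4$.

Let $\phi(W)$ be the distance from $W$ to the polytope $\{W'\in\mathbf C:QW'=0\}$, and put $\phi_t=\phi(W^t)$. The function $\phi$ is convex and 1-Lipschitz, and $\|QW\|\le\phi\le d$.

Hoffman's bound [8] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. It gives $\phi(W)\le C\|QW\|$ on $\mathbf C$. Since $\phi(W)^2=\phi(\Pi W)^2+\|QW\|^2$, there is $q\in[3/4,1)$ with

$$\phi(\Pi W)\le q\,\phi(W)\qquad(W\in\mathbf C).\tag{4}$$

For a sample $v=W^*y$ encoded by $h$ against $W$, write

$$X=W-W^*,\qquad e=v-Wh,\qquad p=\Pi e,\qquad\gamma=|p|^2/d,$$

with $0/0=0$. Also put $\chi=1\{\min_iy_i\le C_0d\}$ and $b=d\chi$, where $C_0$ is the constant in the next lemma. A subscript $s$ on $e,p,\gamma,\chi,b$ refers to $v_s$ encoded against $W^{s-1}$.

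***Lemma 1:*** Let $W\in\mathbf C$ with $d\le2\rho$. Then:

(a) $|e|\le Cd$, $\ |h-y|\le C_0d$, and $|v-W^*h|\le4|Xh|$.

(b) $|p|\le C(b+\phi^2)$ and $|e|\le|p|+C\phi$. If $\chi=0$, then $|e|\le2|QWh|$.

(c) $p^TXh\le-|p|^2+Cd^2|e|$.

*Proof:* Optimality of $h$ gives $W^Te\le0$, $h^TW^Te=0$ and $|e|\le|Xy|$. Since $W(h-y)=-Xy-e$, the first two bounds in (a) follow. Moreover,

$$|v-W^*h|\le|Xy|+|Xh|\le2|Xh|+Cd\,|v-W^*h|,$$

which gives the third.

For (b), note that $e=p-QWh$ and $|p|\le Cd$. If $\chi=0$, then $h>0$, so $W^Te=0$ and $(\Pi W)^Tp=(QW)^TQWh$. The map $(\Pi W)^T$ is uniformly injective on the column space of $W^*$. Hence $|p|\le C\phi|QWh|$ in this case, and (b) follows.

Finally, $\Pi Xh=W^*(y-h)-p$. Therefore

$$p^TXh=-|p|^2+e^TW(y-h)-e^TX(y-h).$$

The middle term is nonpositive, and (a) bounds the last. ∎

***Lemma 2:*** There is $\vartheta>0$ with the following property. If $W\in\mathbf C$, $0<d\le\rho$ and $\phi\le\vartheta d$, then there is a set $\mathcal Y$ with $P(y\in\mathcal Y)\ge cd^\alpha$ on which $|p|\ge cd$. This remains true, with the same set, if the sample is encoded against any $W'\in\mathbf C$ with $\|W'-W\|\le\vartheta d$.

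Moreover, every $W\in\mathbf C$ with $d\le\rho$ satisfies

$$Eb\le Cd^{1+\alpha},\qquad E\gamma\ge cd^{1+\alpha}-Cd^\alpha\phi,\qquad cd^{2+\alpha}\le f(W)\le C(d^{2+\alpha}+\phi^2).\tag{5}$$

*Proof:* Write $\Pi X=W^*Z$, and let $\delta=\max(0,\max_{i\ne j}Z_{ij})$. For $i\ne j$, assumption (A1) supplies a row $k$ with $W^*_{ki}>0=W^*_{kj}$. Then

$$0\le W_{kj}=\sum_{i'\ne j}W^*_{ki'}Z_{i'j}+(QW)_{kj},$$

so $Z_{ij}\ge-C(\delta+\phi)$. The columns of $X$ sum to zero, so the diagonal of $Z$ is also $O(\delta+\phi)$. Thus $d\le C(\delta+\phi)$, and $\delta\ge cd$ if $\vartheta$ is small.

Choose $i\ne j$ with $Z_{ij}=\delta$, and let $\mathcal Y=\{y_i\le ad,\ |y-u_j|\le a\}$. Write $\Pi(W'-W^*)=W^*Z'$. Encoding against $W'$ gives $p=W^*(y-h-Z'h)$. Since $h_i\ge0$, on $\mathcal Y$ we have

$$(y-h-Z'h)_i\le-\delta+C(a+\vartheta+d)d\le-\delta/2$$

for small $a$, $\vartheta$ and $\rho$. Together with (3), this proves the first claim.

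The upper bounds in (5) follow from (3) and Lemma 1. The lower bounds follow from the first claim when $\phi\le\vartheta d$. Otherwise the bound on $E\gamma$ is trivial for large $C$. In that case $|e|\ge|QWy|-C\phi d$ also gives $f\ge c\phi^2\ge cd^2$. ∎

For a set $J$ of consecutive indices, define

$$\operatorname{disc}(J)=\Big|\sum_{s\in J}(y_sy_s^T-M)\Big|+\#\{s\in J:\min_iy_{s,i}\le C_0\rho\}.$$

Take $\rho$ so small that $P(\min_iy_i\le C_0\rho)\le\eta/4$. Hoeffding's inequality then gives

$$P(\operatorname{disc}(J)>\eta n)\le C\exp(-cn)\qquad(|J|\le n),\tag{6}$$

even conditionally on any one sample.

Fix $t\ge l$, and write $I_t=\{a+1,\dots,t\}$ and $n=t-a$. Let $\operatorname{avg}$ denote the average over $s\in I_t$. Put

$$A_t=\sum_{s\in I_t}h_sh_s^T,\qquad\Delta_u=\|W^u-W^{u-1}\|,\qquad\omega_u=\operatorname{disc}(\{a+1,\dots,u\})+\rho(u-a),$$

$$\zeta_t=\frac1n\Big(\omega_t\phi_t+\sum_{u\in I_t}\omega_u\Delta_u\Big)+\rho\operatorname{avg}(|p_s|+\phi_{s-1}).$$

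***Lemma 3:*** If $d_{s-1}\le\rho$ for all $s\in I_t$, then

$$\phi_t\le q\operatorname{avg}\phi_{s-1}+C(\operatorname{avg}|p_s|+\zeta_t),\tag{7}$$

$$\|W^t-\operatorname{avg}W^{s-1}\|\le\operatorname{avg}\phi_{s-1}+C(\operatorname{avg}|p_s|+\zeta_t),\tag{8}$$

$$d_t\le\operatorname{avg}d_{s-1}-\operatorname{avg}\gamma_s+C\zeta_t.\tag{9}$$

Suppose also that $\omega_t\le3\eta n$ and that any sample dropped at time $t$ was encoded against a basis with $d\le\rho$. Then $\Delta_t\le C\operatorname{avg}|e_s|$ if $t=l$. For $t>l$,

$$\Delta_t\le\frac Cn\big(|e_t|+|v_{t-l}-W^{t-1}h_{t-l}|\big),\tag{10}$$

where the second term is absent for OR-NMF.

*Proof:* By Lemma 1(a),

$$\Big|\sum_{s=a+1}^u(h_sh_s^T-M)\Big|+\sum_{s=a+1}^u(\chi_s+d_{s-1})\le C\omega_u.\tag{11}$$

Let $\mathcal P$ be the projection onto $\mathbf C$ in $\|\cdot\|$. Optimality in (1) says that

$$W^t=\mathcal P\big(W^t+\operatorname{avg}(v_s-W^th_s)h_s^TM^{-1}\big).$$

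Substituting $v_s=\Pi W^{s-1}h_s+p_s$ gives $W^t=\mathcal P(Y)$, where

$$Y=\operatorname{avg}\Pi W^{s-1}+\operatorname{avg}p_sh_s^TM^{-1}+R,$$

$$R=\operatorname{avg}(\Pi W^{s-1}-W^t)(h_sh_s^T-M)M^{-1}.$$

We have $\Pi W^{s-1}-W^t=-QW^t-\Pi\sum_{u=s}^t(W^u-W^{u-1})$. Exchanging the sums and using (11) yields $\|R\|\le C\zeta_t$. The map $\mathcal P$ is nonexpansive and fixes $\mathbf C$. This proves (8), and with (4) and convexity it proves (7).

Let $N_s=(W^s-W^*)/d_s$, with $N_s=0$ if $d_s=0$. The projection inequality gives

$$d_t\le\langle Y-W^*,N_t\rangle\le\operatorname{avg}d_{s-1}+\operatorname{avg}p_s^TN_th_s+C\zeta_t.$$

Now $d_{s-1}\|N_t-N_{s-1}\|\le2\|W^t-W^{s-1}\|$. Lemma 1(b) and (c) therefore imply

$$p_s^TN_th_s\le-\gamma_s+C\rho|e_s|+C(\chi_s+d_{s-1})\sum_{u=s}^t\Delta_u.$$

Averaging and using (11) proves (9).

Finally, $\omega_t\le3\eta n$ implies $A_t\succeq cnI$. Add the optimality inequalities for $W^t$ and $W^{t-1}$, taking $g_{l-1}=0$. This gives $cn\Delta_t\le|\nabla(g_t-g_{t-1})(W^{t-1})|$, which proves the remaining bounds. ∎

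### D. Convergence Analysis of OR-NMF

*Proof of Theorem 1:* We reduce the algorithm to scalar recursions and then construct upper and lower Lyapunov functions.

*Step 1: Scalar recursions.* Let $\theta$ be the first time with $d_t>C_1d_0$. The constant $C_1\ge1$ is fixed in Step 2, and we take $\rho_0\le\rho/C_1$. Write $E_{s-1}$ for expectation given the past.

By (6) and Azuma's inequality, with probability at least $1-C\exp(-cl^{1/3})$ the following hold for all $t\ge l$:

$$\operatorname{disc}(\{1,\dots,t\})\le\eta t,$$

$$\sum_{s\le t\wedge\theta}(b_s-E_{s-1}b_s)\le d_0t^{2/3},\qquad\sum_{s\le t\wedge\theta}(E_{s-1}\gamma_s-\gamma_s)\le d_0t^{2/3}.$$

We work on this event, with $l\le t\le\theta$. Put

$$D_t=\operatorname{avg}d_{s-1},\quad F_t=\operatorname{avg}\phi_{s-1},\quad G_t=\operatorname{avg}d_{s-1}^{1+\alpha},\quad z_t=d_0t^{-1/3},$$

and let $T_t=F_t+K(G_t+z_t)$, where $K\ge1$ is chosen below.

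Lemma 1(b) and (5) give $\operatorname{avg}|p_s|\le C(G_t+z_t+\rho F_t)$. The step bounds in Lemma 3 give

$$\frac1t\sum_{u\le t}u\Delta_u\le C\operatorname{avg}|e_s|\le C(F_t+G_t+z_t).$$

The left side dominates $\operatorname{avg}\|W^t-W^{s-1}\|$. Hence

$$|d_t-D_t|+\phi_t\le C(F_t+G_t+z_t)\le CT_t.\tag{12}$$

We have $\omega_u\le2\eta u$ for $u\ge l$ and $\Delta_u=0$ for $u<l$. Thus $\zeta_t\le C\eta(F_t+G_t+z_t)$. Inequalities (5), (7) and (9) become

$$\phi_t\le(q+C\eta)F_t+C(G_t+z_t),\qquad d_t\le D_t-cG_t+z_t+C\eta T_t.$$

Write $\partial x_t=(t+1)(x_{t+1}-x_t)$. Then

$$\partial D_t=d_t-D_t,\quad\partial F_t=\phi_t-F_t,\quad\partial G_t=d_t^{1+\alpha}-G_t,\quad\partial z_t\le-z_t/3.$$

For small $\eta$ and a large constant $K$, we obtain

$$\partial T_t\le-cT_t+Cd_t^{1+\alpha},\qquad-CT_t\le\partial D_t\le-cG_t+z_t+C\eta T_t.\tag{13}$$

*Step 2: Upper bound.* Jensen's inequality gives $D_t^{1+\alpha}\le G_t$. Since $T_t\le C\rho$, (12) gives $d_t^{1+\alpha}\le CG_t+C\rho^\alpha T_t$.

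Let $V_t=D_t+3z_t+\kappa T_t$. Choosing first $\kappa$ and then $\eta$ small, we deduce from (13) that

$$\partial V_t\le-cT_t\le-cV_t^{1+\alpha}.$$

In particular, $d_t\le CV_t\le CV_l\le Cd_0$, with a constant that does not depend on $C_1$. Taking $C_1$ to be this constant shows that $\theta=\infty$. Convexity of $x^{-\alpha}$ gives $V_{t+1}^{-\alpha}\ge V_t^{-\alpha}+c/(t+1)$. Summation proves the upper bound.

*Step 3: Lower bound.* Let $U_t=D_t-K'T_t$. For a large constant $K'$, (12) and (13) give

$$U_t\le d_t\le U_t+CT_t,\qquad\partial U_t\ge T_t-Cd_t^{1+\alpha}.$$

While $U_t>0$, we have $d_t^{1+\alpha}\le CU_t^{1+\alpha}+C\rho^\alpha T_t$. For small $\rho$ it follows that $\partial U_t\ge-CU_t^{1+\alpha}$.

Under (2), we have $U_l\ge d_0/2$ if $c_0$ and $\rho_0$ are small and $l_0$ is large. Since $U_t\le\rho$, induction gives $U_{t+1}\ge U_t/2>0$ and $U_{t+1}^{-\alpha}\le U_t^{-\alpha}+C/(t+1)$. Summation proves the lower bound.

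Finally, a large multiple of $(\log t)^{-1-1/\alpha}$ is eventually a supersolution of the first recursion in (13). Therefore $\phi_t\le CT_t=O((\log t)^{-1-1/\alpha})$, and (5) gives the order of $f(W^t)$. ∎

### E. Buffering Strategy

We now consider MOR-NMF and redefine, for $t\ge l$,

$$D_t=\sum_{j=0}^{l-1}\frac{2(l-j)}{l(l+1)}\,d_{t-j},\qquad T_t=\phi_t+\sum_{u\in I_t}\Delta_u+\operatorname{avg}|p_s|.$$

For $t-l\le s\le t$, each of $\phi_s$, $\|W^s-W^t\|$ and $|d_s-D_t|$ is at most $T_t$. The weights are chosen so that

$$D_t-D_{t-1}=\frac2{l+1}(d_t-\operatorname{avg}d_{s-1}).\tag{14}$$

Divide time into *blocks* of $l$ samples. After the first block, group them into *rounds* of $N$ blocks. Call a round, or the first block, *regular* if $\operatorname{disc}(J)\le\eta l$ for every set $J$ of at most $l$ consecutive indices in it. By (6), irregularity has probability at most $C\exp(-cl)$, even conditionally on one sample.

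***Lemma 4 (regular rounds):*** There are constants $N\ge3$ and $C_2\ge1$ such that the following holds for small $\eta$. Let $\{t_0+1,\dots,t_1\}$ be a regular round that follows a regular round or a regular first block. Let $D,T$ and $D',T'$ be the values at $t_0$ and $t_1$. Put

$$L=\sum_{t=t_0+1}^{t_1}\Delta_t,\qquad B=\frac1l\sum_{s=t_0+1}^{t_1}b_s,\qquad\Gamma=\frac1l\sum_{s=t_0+1}^{t_0+l}\gamma_s.$$

If $C_2(D+T)\le\rho$, then $d_t\le C_2(D+T)$ throughout the round, and

$$B\le C\eta(D+T),\qquad L\le C(T+B),$$

$$T'\le T/2+CB,\qquad D'\le D-\Gamma+C\eta(T+B).\tag{15}$$

*Proof:* In this proof, $C$ is independent of $N$, while $C_N$ may depend on it.

*Step 1: Movement.* Up to the first time with $d_t>\rho$, regularity gives $\omega_u\le3\eta l$. Hence $\zeta_t\le C\eta T_t$, and (10) gives

$$\Delta_t\le\frac Cl\big(|p_t|+|p_{t-l}|+\phi_{t-1}+\|W^{t-1}-W^{t-l-1}\|\big).\tag{16}$$

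Let $Z_t=T+\sum_{u=t_0+1}^t(\Delta_u+|p_u|/l)$, and let $B_t$ be the partial sum of $B$ up to $t$. Then $T_t\le2Z_t$. By (16) and Lemma 1(b),

$$Z_t\le C(T+B_t)+\frac Cl\sum_{u=t_0}^{t-1}Z_u.$$

Gronwall's inequality gives $Z_t\le C_N(T+B_t)$. Also, $d_s\le D+Z_t$ for $t_0\le s\le t$, so regularity gives $B_t\le N\eta(D+Z_t)$. For small $\eta$ we conclude that $d_t\le C_2(D+T)\le\rho$. Thus no exit occurs, and the bounds on $B$ and $L$ hold.

We also have $\zeta_t\le C_N\eta(T+B)$. Sum (14) over the round and apply (9). Each sample of the round's first block occurs in $l$ of its buffers, so the bound on $D'$ follows.

*Step 2: Contraction.* Number the blocks of the round $1,\dots,N$, and give the preceding block the number $0$. Let $\epsilon_j$ stand for any bound of the form $Cq^jT+C_N(B+\eta T)$.

In block $j\ge1$, Step 1 and Lemma 1(b) give

$$\operatorname{avg}|p_s|+\zeta_t\le T\,1\{j=1\}+C_N(B+\eta T).$$

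Taking maxima over successive blocks in (7) shows that $\phi_t\le\epsilon_j$ in block $j$. Then (8) gives $\|W^t-\operatorname{avg}W^{s-1}\|\le\epsilon_j$ there.

Unroll this averaging relation. Since $(1+1/l)^l<3$, the $i$th iterate of block $j$ lies within $3\epsilon_j$ of a convex combination of the $l$ iterates of block $j-1$. Its weights satisfy

$$\pi_{i,s}=\frac1l\Big(1\{s\ge i\}+\sum_{i'<i}\pi_{i',s}\Big)\ge\frac s{l^2}.$$

Any two such combinations share mass at least $1/2$. The diameter $O_j$ of the iterates in block $j$ therefore satisfies $O_j\le O_{j-1}/2+6\epsilon_j$. As $O_0\le T$ and $q\ge3/4$, we get $O_j\le\epsilon_j$. Iterates in blocks $j-1$ and $j$ are likewise within $\epsilon_j$ of each other.

Summing (16) over block $N$ now gives $T'\le Cq^NT+C_N(B+\eta T)$. Choose $N$ with $Cq^N\le1/4$, and then $\eta$ with $C_N\eta\le1/4$. ∎

From now on $N$ is fixed. In an irregular round, iterating (10) would lose a factor exponential in the condition number, which we cannot integrate. The next lemma loses only a power. It uses the determinant identity familiar from stochastic regression [9].

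Cut each block into three *cells*, with lengths between $l/4$ and $l/2$. For a cell $J$, put

$$\sigma(J)^2=\lambda_{\min}\Big(\frac1l\sum_{s\in J}y_sy_s^T\Big)\le1,\qquad\Lambda(J)=\big(l/\sigma(J)\big)^{20r}.$$

Let $\bar d_t=\max_{t-l\le s\le t}d_s$.

***Lemma 5 (arbitrary cells):*** Let the cell $J'=\{a+1,\dots,a'\}$ follow the cell $J$, with $a\ge l$. If $\Lambda(J)\bar d_a\le\rho$, then $d_t\le\Lambda(J)\bar d_a$ on $J'$. If also $\chi_t=0$ throughout $J'$, then

$$T_{a'}+\sum_{t\in J'}\Delta_t\le\Lambda(J)T_a.$$

*Proof:* Write $\sigma=\sigma(J)$ and $H_t=\sum_{s\in J\cup\{a+1,\dots,t\}}h_sh_s^T$. On $J$ we have $|h_s-y_s|\le C_0\bar d_a\le\sigma/2$. Hence

$$A_t\succeq H_t\succeq(l\sigma^2/4)I\qquad(a\le t\le a').$$

Put $\lambda_t=h_t^TH_{t-1}^{-1}h_t$. Up to the first time with $d_t>\rho$,

$$\prod_{s=a+1}^t(1+\lambda_s)=\frac{\det H_t}{\det H_a}\le(C/\sigma)^{2r}.\tag{17}$$

Optimality of $W^t$ gives, for $W\in\mathbf C$,

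$$g_t(W)\ge g_t(W^t)+\operatorname{tr}\big((W-W^t)A_t(W-W^t)^T\big).\tag{18}$$

Apply (18) at time $t-1$ with $W=W^*$. By Cauchy–Schwarz, $|(W^{t-1}-W^*)h_t|^2\le\lambda_tg_{t-1}(W^*)$. Lemma 1(a) then yields

$$g_t(W^*)\le(1+16\lambda_t)\,g_{t-1}(W^*).$$

Since $g_a(W^*)\le Cl\bar d_a^2$, (17) and (18) give $d_t\le(C/\sigma)^{16r+1}\bar d_a\le\Lambda(J)\bar d_a$ for large $l$. In particular, no exit occurs.

Now suppose that $\chi_t=0$ throughout $J'$, and put $S_t=g_t(W^t)$. Since $Qv_s=0$, Lemma 1(b) gives

$$|e_t|^2\le4|QW^{t-1}h_t|^2\le4\lambda_tS_{t-1}.$$

Using (18) with $W=W^{t-1}$, we obtain

$$S_t+cl\sigma^2\Delta_t^2\le(1+4\lambda_t)S_{t-1}.$$

Iteration, (17) and Cauchy–Schwarz give $\sum_{t\in J'}\Delta_t\le(C/\sigma)^{4r+1}\sqrt{S_a}$. Moreover,

$$\sqrt{S_a}\le\sum_{s\in I_a}|v_s-W^ah_s|\le ClT_a.$$

Finally, $|p_t|\le C\phi_{t-1}$ on $J'$, so $T_{a'}\le C(T_a+\sum_{t\in J'}\Delta_t)$. The claim follows for large $l$. ∎

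*Proof of Theorem 2:* We join each run of irregular rounds to the next regular round and prove a drift inequality for the resulting unit of time.

*Step 1: Epochs.* Suppose that the first block is regular. Lemmas 1 and 3 give

$$|D_l-d_0|\le T_l\le C(\phi_0+\eta d_0).\tag{19}$$

Starting at time $l$, form successive *epochs*, each ending with its first regular round. The samples of an epoch are independent of the past.

Consider an epoch of $\nu$ rounds, and condition on its past. Let $D,T$ be the initial values, and put $V=D+\kappa T$, where $\kappa\le1$ is chosen below. Let $V'$ be the final value of $V$, and let $L$ be the sum of $\Delta_t$ over the epoch. Define

$$\Lambda=C_2/\kappa\quad\text{if }\nu=1,\qquad\Lambda=\prod_{J\text{ in the epoch}}\Lambda(J)^2\quad\text{if }\nu\ge2.$$

Say that the epoch *fails* if $\Lambda V>\rho$. After a failure, set $V'=L=0$ and keep these variables zero in all later epochs. We claim that, for $V\le1$,

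$$E[V'+cL]\le V-cV^{1+\alpha},\qquad P(\text{failure})\le CV^{1+\alpha}.\tag{20}$$

If $V>\kappa\rho/C_2$, the epoch fails surely and (20) is immediate. We therefore assume the contrary.

*Step 2: The case $\nu=1$.* Lemma 4 applies. Its bound on $d_t$, together with (3), gives

$$E[B;\nu=1]\le C(D+T)^{1+\alpha}.\tag{21}$$

Suppose that $D>0$ and $T\le\vartheta'D$, for a small constant $\vartheta'$. By (15) with small $\eta$, Lemma 2 applies to the initial basis of the round, and all iterates of the round are admissible choices of $W'$. Thus $\gamma_s\ge cD$ whenever $y_s\in\mathcal Y$. Since $P(\nu=1\mid y_s)\ge1/2$, we get $E[\Gamma;\nu=1]\ge c(D+T)^{1+\alpha}$.

In the remaining cases, $(D+T)^{1+\alpha}\le C\rho^\alpha T$. So in every case

$$E[\Gamma;\nu=1]\ge c(D+T)^{1+\alpha}-C\rho^\alpha T.$$

For $\eta$ small compared with $\kappa$, (15) gives $V'-V\le-\Gamma-\kappa T/4+C\kappa B$. Choose $\kappa$, $\eta$ and $\rho$ small, in this order. Using (21) and $L\le C(T+B)$, we obtain

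$$E[V'+cL-V;\nu=1]\le-c(T+V^{1+\alpha}).\tag{22}$$

*Step 3: The case $\nu\ge2$.* Suppose that the epoch does not fail. Let $\Lambda_0$ be the product of $\Lambda(J)$ over the predecessors of its cells. The first predecessor lies in a regular round or block, so it has $\sigma\ge c$. Hence $\Lambda_0\le C\Lambda^{1/2}$, while $\Lambda^{1/2}\ge l^{60rN\nu}$. For large $l$, $\Lambda$ therefore exceeds any fixed multiple of $\nu l\Lambda_0$.

Lemma 5 applies to each cell in turn. It gives $d_t\le\Lambda_0V/\kappa$ throughout the epoch, and hence $V'+L\le\Lambda V$.

Let $\mu$ be the smallest coordinate of any $y_s$ in the epoch. If $\mu>\Lambda V$, then every $\chi_s$ vanishes. The second part of Lemma 5 then bounds both $L$ and the final value of $T$ by $C\nu\Lambda_0T$. The final value of $D$ is at most $D+T+L$. Consequently,

$$V'+L-V\le\Lambda T+\Lambda V\,1\{\mu\le\Lambda V\}.\tag{23}$$

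This also holds, trivially, when the epoch fails.

It remains to bound moments. The density of $y$ lies in $L^{1+\beta}$ for some $\beta>0$. Sublevel sets of a nonzero polynomial in a bounded region have polynomially small volume. By Hölder's inequality, there is $\beta'>0$ with

$$P(|\det(y_1,\dots,y_r)|\le x)\le Cx^{\beta'}.$$

For large $l$, a cell contains any prescribed number of disjoint groups of $r$ samples, all avoiding a given index $s$. Also, $l\sigma(J)^2$ is at least a constant times the squared determinant of each group. Thus every fixed moment of $\Lambda(J)$, conditionally on $y_s$, is bounded by a power of $l$.

Distinct cells are independent. Applying Cauchy–Schwarz in each irregular round gives, for large $l$,

$$E[\Lambda^{2+\alpha}1\{\nu=n\}\mid y_s]\le\exp(-cl(n-1))\qquad(n\ge2).\tag{24}$$

Split according to $2^k\le\Lambda<2^{k+1}$. For each coordinate $y_{s,i}$, (3) and (24) give

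$$E[\Lambda;\ \nu=n,\ y_{s,i}\le\Lambda V]\le C\exp(-cl(n-1))\sum_{k\ge0}2^{k}\,2^{-k(2+\alpha)}(2^kV)^\alpha.$$

The sum is at most $2V^\alpha$. Now sum over the $nNlr$ coordinates and over $n\ge2$. The expectation of the right side of (23) on $\{\nu\ge2\}$ is at most $o(1)(T+V^{1+\alpha})$ as $l\to\infty$. With (22), this proves the first part of (20). The second part follows from (24) and Markov's inequality.

*Step 4: Upper bound.* Let epoch $k\ge0$ start at time $\tau_k$, with value $V_k$ and movement $L_k$. If the first block is irregular, set all $V_k$ and $L_k$ to zero. By (19), $V_0\le Cd_0$. Each successful epoch ends with $V\le C\rho\le1$.

Summing (20) and applying Jensen's inequality gives

$$\sum_kEV_k^{1+\alpha}\le Cd_0,\qquad EV_k+\sum_{j\ge k}EL_j\le C(d_0^{-\alpha}+k)^{-1/\alpha}.$$

Let $\mathcal E$ be the event that the first block is regular and no epoch fails. Its probability is as claimed, by (20) and the first of these bounds. On $\mathcal E$, all $d_s$ are at most $\rho$, and

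$$\sup_{s\ge\tau_k}d_s\le V_k/\kappa+\sum_{j\ge k}L_j.$$

Taking $k=0$ bounds the expectation in the theorem by $Cd_0$. Next take $k=\lfloor(t-l)/(2Nl)\rfloor$. We have $\tau_k\le t$ unless fewer than $k$ of the first $2k$ rounds are regular, which has probability at most $\exp(-ck)$. This gives the bound $C(l/t)^{1/\alpha}$. The minimum of the two bounds proves the first assertion.

*Step 5: Lower bound.* Let $\mathcal H_k$ be the event that the first block is regular and the first $k$ epochs are successful single rounds. In such a round, $d_t\ge D-T-L$ throughout, so $D'\ge D-C(T+B)$.

Put $U=D-K'T$, with $K'$ a large constant. Then (15) gives $U'\ge U-CB$. Fix a small constant $\vartheta''\le1/(2K')$. For small $\eta$, (15) shows that the condition $T\le\vartheta''D$ passes from one such round to the next. It holds initially by (2) and (19).

Under this condition, $U\ge D/2>0$, $B\le C\eta U$, and $d_t\ge U/2$ throughout the round. Therefore

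$$U'^{-\alpha}\le U^{-\alpha}(1+CB/U).$$

Writing $U_k$ for the value at time $\tau_k$, we deduce from (21) that

$$E[U_k^{-\alpha};\mathcal H_k]\le C(d_0^{-\alpha}+k).$$

Let $k=\lfloor(t-l)/(Nl)\rfloor$. On $\mathcal H_{k+1}$ we have $d_t\ge U_k/2$, and $P(\mathcal H_{k+1}^c)\le C(d_0+t\exp(-cl))$. Markov's inequality completes the proof. ∎

## III. Extensions

### A. Initialization From the Data

The theorems do not require prior knowledge of $W^*$. From $n_0$ preliminary samples, choose the $r$ that maximize $\det(W^TW)$, and use them as the columns of $W^0$. This is the maximum-volume criterion of [10].

***Corollary 1:*** Assume (A1) and (A2), and let $\delta>0$. For all sufficiently large constants $n_0$ and $l$, the following hold up to a permutation of the columns.

1. With probability at least $1-\delta$, OR-NMF has $d_t=\Theta((\log t)^{-1/\alpha})$.
2. For each $t\ge l$, MOR-NMF has $\sup_{s\ge t}d_s\le C\delta^{-1}(l/t)^{1/\alpha}$ with probability at least $1-\delta$.

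*Proof:* We have $W^0=W^*Y$, where $Y$ is column stochastic and maximizes $|\det Y|$ among the available choices. By Hadamard's inequality, $|\det Y|\le1$, with equality only for permutation matrices. The law of $y$ has full support, so the maximum tends to one as $n_0\to\infty$. By compactness, $d_0\to0$ almost surely after relabeling. Also, $QW^0=0$, and $d_0>0$ almost surely. Apply Theorems 1 and 2 conditionally on $W^0$, and use Markov's inequality. ∎

### B. Refitting From the First Sample

The algorithms in [3] refit from $t=1$. Suppose that they keep the current basis whenever it is optimal, and that $QW^0=0$. By Lemma 1(b) and (3), the first $l$ residuals vanish with probability at least $1-Cld_0^\alpha$. On this event the trajectory coincides with (1). Corollary 1 therefore holds without the delay, provided $n_0$ is chosen after $l$.

### C. Optimality for Uniform Mixing

For $\alpha=1$, no estimator improves the order $1/t$ uniformly over models satisfying (A1) and (A2). Take $m=r\ge3$, uniform $y$, and

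$$W^*_s=\frac{\mathbf 1\mathbf 1^T-I}{r-1}+s(u_2-u_3)u_1^T$$

for small $s\ge0$. These matrices satisfy (A1). The laws of one sample under $W_0^*$ and $W_s^*$ are uniform on two simplices whose symmetric difference has volume $O(s)$. For $s=c/t$, the laws of $t$ samples are therefore within total variation distance $1/2$. Under one of them, any estimator has error at least $c'/t$ with probability at least $1/4$.

## IV. Related Works

### A. Convergence of Online NMF

Mairal *et al.* [2] proved asymptotic stationarity for online matrix factorization, assuming uniformly strongly convex surrogates. The analysis in [3] follows their quasi-martingale approach. Zhao and Tan [4] treated outliers, and Lyu *et al.* [5] treated Markovian data. Lyu [6] obtained polynomial bounds on the first-order optimality gap for suitably chosen averaging weights. These results apply to general data but do not bound the distance to a generating basis. Theorem 1 shows that the original equal weights admit no polynomial bound on that distance, or on the excess cost, even for noiseless data.

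### B. Forgetting and Slow Stochastic Approximation

The practical value of discounting old statistics is well known [2], [11], [12]. Slow convergence at degenerate optima is also known, for example for EM [13]. The closest precedent for our mechanism is an example of Nemirovski *et al.* [14], in which gradient steps of size $1/t$ on $x^4$ converge only logarithmically. That example helps motivate the robust method that [3] uses for its inner solver. Theorem 1 shows that the same obstruction reappears in the outer iteration, where it is caused by the boundary of the data cone. Theorem 2 shows that a sufficiently long fixed buffer removes it.

### C. Recovery Guarantees

Li, Liang, and Risteski [15] and Li and Liang [16] proved polynomial recovery guarantees from a good initialization. Their alternating methods use specially thresholded decoding. They tolerate noise and track the dimension, which we do not. Our results concern ordinary nonnegative least-squares decoding and identify the exact exponent.

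For uniform samples from a simplex, Najafi *et al.* [17] showed that the minimum-volume estimator reaches total variation error $\varepsilon$ from $\widetilde O(r^2/\varepsilon)$ samples. Under (A1), MOR-NMF attains the order $1/\varepsilon$ in one pass, with storage independent of $\varepsilon$ and no volume penalty.

## V. Conclusion

For exactly factorizable, locally identifiable Dirichlet-type mixtures, the local error of online NMF is governed by $\sum_{s\le t}1/|I_s|$ under both memory rules of [3]. Full memory makes this sum logarithmic, and a fixed buffer makes it linear. The resulting gap in sample complexity is exponential.

The analysis assumes noiseless data and exact refits, and its constants are not explicit in the dimension. The lower bounds require (2). The results do not cover buffers shorter than the rank, which occur in the experiments of [3]. The smallest admissible buffer length, and the best length in the presence of noise, remain open.
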